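\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\SR}{\mathcal{S}}
\newcommand{\VR}{\mathcal{V}}
\newcommand{\vf}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\Argmax}{\operatorname{Argmax}}
\newcommand{\cq}{\hfill$\diamond$\par\medskip}
\newcommand{\dem}{\noindent\underline{Proof}: }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{When does a Wong--Zakai limit have the same invariant sets as its
deterministic system?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study equations with smooth bounded coefficients driven by any noise whose
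polygonal interpolations converge as rough paths in $p$-variation. For $p\le3$,
a closed set is invariant from all starting times if and only if it is
invariant for the deterministic system controlled by the slopes of the noise.
For every $p>3$ this equivalence can fail, even with dyadic interpolations. We
also characterize, by a condition on Lie brackets, the diffusion coefficients
and the sets for which it holds for all drifts, all $p$ and all such noises.

\medskip\noindent
\textit{Keywords:} invariance of closed sets, Wong--Zakai approximation,
deterministic control system, rough paths, convex integration.

\noindent
\textit{MSC2020:} 60H10, 60L20, 93E03.

\section{Introduction}
This note is about the closed sets which a Wong--Zakai limit leaves invariant.
Let $W$ be a continuous $\R^d$-valued process, and let
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\circ dW_t,\quad t\ge s,\qquad X_s=x\in\R^n,
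\end{equation}
stand for the limit of the ordinary equations driven by finer and finer
polygonal interpolations of $W$. A closed set $K\subset\R^n$ is invariant if a
solution started in $K$, at any time $s$, remains there almost surely. The
approximating equations are instances of the control system
\begin{equation}\label{de}
x'(t)=b(x(t))+\sigma(x(t))v(t),\qquad v(t)\in\SR,
\end{equation}
where $\SR$ is the closed convex hull of the possible slopes
$(W_t-W_s)/(t-s)$.

For Brownian motion $\SR=\R^d$, and the two systems have the same invariant
sets. This goes back to Stroock and Varadhan \cite{sv} and Doss \cite{d}. It
was extended to controlled equations by Da Prato and Frankowska \cite{df}, and
Buckdahn, Quincampoix, Rainer and Teichmann \cite{bqrt} gave a short proof.
Other noises have been treated by means of their oscillations: fractional
Brownian motion by Ciotir and R\u{a}\c{s}canu \cite{cr}, signals obeying a kind
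of law of the iterated logarithm by Coutin and Marie \cite{cm} (for convex or
compact sets), and truly rough signals by Tappe \cite{t} (for submanifolds).

The two halves of the proof in \cite{bqrt} are of very unequal generality. The
passage from (\ref{de}) to (\ref{sde}) uses only the convergence of a
Wong--Zakai scheme. The converse uses Brownian scaling and the law of the
L\'evy area. We ask whether the converse too is a general fact about
Wong--Zakai limits: {\em can the passage to the limit create an invariant set
which the approximations do not have?}

We answer this for smooth bounded coefficients, when the polygons converge as
rough paths in $p$-variation. If $p\le3$, no invariant set is created, whatever
the law of $W$. The exponent $3$ is sharp. There is a plane path with
$\SR=\R^2$, whose dyadic polygons converge for every $p>3$, and for which the
solution of
\begin{equation}\label{ex}
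dX_t=\sin X_t\circ dW^1_t+dW^2_t,\qquad X_s=0,
\end{equation}
vanishes identically. Moreover we determine all the pairs $(\sigma,K)$ for
which such a failure occurs for some drift and some $p$. It never occurs when
the columns of $\sigma$ generate a nilpotent Lie algebra.

Here is the reason for the exponent. As in \cite{bqrt}, we expand a test
function at a point where it is maximal on $K$. Having no scaling at our
disposal, we add up the resulting inequalities over a subdivision. The areas
disappear from the sum because the polygons converge, and the terms of third
order disappear when $p\le3$. When $p>3$ they can survive and cancel the noise
itself.

That fast loops produce Lie brackets is classical. Sussmann \cite{sus} and Friz
and Oberhauser \cite{fo} used them to build non-polygonal approximations with a
modified limit. Here the approximations are prescribed, so the loops must belong
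to the path, and the motion caused by each generation of loops must be
cancelled by later ones. We do this by an iteration in the spirit of Nash
\cite{n}.

\section{Main Theorem}
Let $b:\R^n\to\R^n$ and $\sigma:\R^n\to\R^{n\times d}$ be smooth and bounded
together with all their derivatives, and let $K\subset\R^n$ be closed and not
empty. We write $e^f$ for the time-one map of a vector field $f$, and
$[f,g]=Dg\,f-Df\,g$.

Let $\g$ be the free Lie algebra over $\R^d$ and $\g_N$ the space of its
elements of degree at most $N$. The homogeneous component of degree $k$ of
$\xi\in\g$ is denoted by $\xi^{(k)}$. For a subspace $E\subset\R^d$, we let
$\g'(E)$ be the span of the brackets of length at least two of elements of $E$.
The map $v\mapsto\sigma(\cdot)v$ extends to a morphism of Lie algebras
$\xi\mapsto\sigma_\xi$ from $\g$ to the vector fields.

Our reference for rough paths is \cite{fv}. With the bracket truncated at
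degree $N$, the space $\g_N$ is the Lie algebra of the free nilpotent group
$G^N$. The homogeneous norm $\|\cdot\|$ of this group is subadditive, and
$\|\exp\xi\|$ is comparable to $\max_k|\xi^{(k)}|^{1/k}$. For a path $\bW$ in
$G^N$ we put $\bW_{s,t}=\bW_s^{-1}\bW_t$. The {\em lift} of a polygon is the
path in $G^N$ formed by its iterated integrals. We use the homogeneous
$p$-variation and $\alpha$-H\"older distances $d_{p\text{-var}}$ and $d_\alpha$
of \cite[Chapter 8]{fv}.

\begin{definition}
Let $p\ge1$ and $N=\lfloor p\rfloor$. A {\em noise of order $p$} is a
continuous $\R^d$-valued process $W$, together with subdivisions $D_m$ of
$[0,\infty)$ whose mesh tends to $0$, such that almost surely the lifts $\bW^m$
to $G^N$ of the linear interpolations $W^m$ of $W$ along $D_m$ converge in
$p$-variation on bounded intervals. The limit is denoted by $\bW$.
\end{definition}

A noise of order $p$ is also of every larger order \cite[Chapter 9]{fv}. With
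suitable subdivisions, all continuous semimartingales \cite[Chapter 14]{fv},
fractional Brownian motions of index $H>1/3$ \cite{cq}, and continuous processes
of finite $\rho$-variation with $\rho<2$ are noises of order $3$.

We need two facts from the theory of Lyons \cite{l}; see
\cite[Chapters 10--12]{fv}, and \cite{ba} for the exponential form of the
second one.

\smallskip\noindent
(A) Every continuous path $\bW$ in $G^N$ of locally finite $p$-variation defines
a flow $\Phi_{s,t}(x)$ of solutions of (\ref{sde}). This flow is continuous in
$(s,t,x)$ and depends continuously on $\bW$ in $p$-variation. For the lift of a
polygon it is the flow of the ordinary equation.

\smallskip\noindent
(B) Put $\Lambda_{s,t}=\log\bW_{s,t}\in\g_N$. On $[0,T]$, choose a continuous
increasing function $\tau$ such that $\omega(s,t):=\tau(t)-\tau(s)$ dominates
$t-s$ and $\|\bW_{s,t}\|^p$. Then, for some $\ep$ with $0<\ep\le(N+1)/p-1$,
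\[
\Phi_{s,t}(x)=e^{(t-s)b+\sigma_{\Lambda_{s,t}}}(x)+O(\omega(s,t)^{1+\ep}),
\]
uniformly in $x$ and $0\le s\le t\le T$. Note that $\ep\le1/p$.

\smallskip
By (A), the flow $\Phi$ of a noise is the limit of the flows $\Phi^m$ driven by
the $W^m$.

\begin{definition}
The set $K$ is {\em invariant for (\ref{sde})} if $P[\Phi_{s,t}(x)\in K]=1$
whenever $x\in K$ and $0\le s\le t$.
\end{definition}

Let $\SR$ be the smallest closed convex set which almost surely contains all
the quotients $(W_t-W_s)/(t-s)$, $s<t$. It exists because any intersection of
closed subsets of $\R^d$ reduces to a countable one.

\begin{definition}
The set $K$ is {\em invariant for (\ref{de})} if, for every locally integrable
$v$ with values in $\SR$, the solutions started in $K$ stay in $K$.
\end{definition}

Let $\Argmax_K\vf$ be the set of the points of $K$ where $\vf|_K$ is maximal. A
Lipschitz vector field $f$ is {\em inward} if $\langle f(x),D\vf(x)\rangle\le0$
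for all $\vf\in C^2$ and $x\in\Argmax_K\vf$. It is {\em tangent} if $f$ and $-f$
are inward. By the theorem of Bony and Brezis \cite{r}, $f$ is inward if and
only if $e^{tf}(K)\subset K$ for all $t\ge0$. For smooth fields we have
$e^{-tg}e^{-tf}e^{tg}e^{tf}(x)=x+t^2[f,g](x)+o(t^2)$, so that
\[
\h=\{\xi\in\g:\ \sigma_\xi\text{ is tangent}\}
\]
is a Lie subalgebra of $\g$.

\begin{definition}
The pair $(\sigma,K)$ is {\em rigid} if every subspace $E\subset\R^d$ which
satisfies $E\subset\h+\g'(E)$ is contained in $\h$.
\end{definition}

\noindent We can now state the equivalence.

\begin{theorem}\label{main}
Let $W$ be a noise of order $p$. Suppose that $p\le3$, or that $(\sigma,K)$ is
rigid. Then the assertions below are equivalent:\\
a) $K$ is invariant for (\ref{sde});\\
b) for all $\vf\in C^2$ and $x\in\Argmax_K\vf$,
\[
\sup_{v\in\SR}\,\langle b(x)+\sigma(x)v,D\vf(x)\rangle\le0;
\]
c) $K$ is invariant for (\ref{de});\\
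d) almost surely, $\Phi^m_{s,t}(K)\subset K$ for all $m$ and all $s\le t$.
\end{theorem}

\noindent Both hypotheses are optimal. By a {\em dyadic noise} we mean a
non-random noise with $D_m=2^{-m}\mathbb{N}$ for every $m$.

\begin{theorem}\label{sharp}
i) If $(\sigma,K)$ is not rigid, there is a dyadic noise, of some finite order,
such that for every inward drift $b$ (for instance $b=0$) the set $K$ is
invariant for (\ref{sde}) and not for (\ref{de}).\\
ii) For equation (\ref{ex}) and $K=\{0\}$, there is such a noise which has
$\SR=\R^2$ and is of order $p$ for every $p>3$.
\end{theorem}

\noindent For a given pair the critical order may be larger than $3$.

\begin{corollary}\label{cor}
Let $k\ge2$, and suppose that $\xi\mapsto\xi^{(1)}$ maps $\h\cap\g_{k-1}$ to
$\{0\}$ and $\h\cap\g_k$ onto $\R^d$. Then a) and c) are equivalent for every
noise of order $p<2k$. For $b=0$ and every $p>2k$, there is a dyadic noise of
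order $p$ for which they are not.
\end{corollary}

\begin{remark}\rm
1) If the columns of $\sigma$ generate a nilpotent Lie algebra, then
$(\sigma,K)$ is rigid for every $K$. Indeed, let $E\subset\h+\g'(E)$, let
$\mathfrak a$ be the Lie algebra generated by the $\sigma_v$, $v\in E$, and let
$\mathfrak k$ consist of its tangent elements. Then
$\mathfrak a=\mathfrak k+[\mathfrak a,\mathfrak a]$. By iteration,
$[\mathfrak a,\mathfrak a]$ may be replaced here by any term of the lower central
series, whence $\mathfrak a=\mathfrak k$.

2) Let $A_1,A_2,A_3$ be a basis of $so(3)$ with $[A_1,A_2]=A_3$ and cyclically.
The fields $\sigma_{e_i}(x)=xA_i$, $i=1,2$, cut off far from $SO(3)$, describe a
ball rolling on a plane. For $K=\{\mathrm{Id}\}$ we have $\h\cap\g_2=\{0\}$,
while $\h$ contains $e_1-[e_2,[e_1,e_2]]$ and $e_2+[e_1,[e_1,e_2]]$. The critical
order is therefore $6$. Beyond it, there are non-constant paths along which the
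ball, in the Wong--Zakai limit, never turns. We do not decide the case $p=2k$ of
the Corollary.
\end{remark}

\noindent The proofs rest on two lemmas. The first one takes the place of the
scaling argument of \cite{bqrt}. Its mechanism, that a one-sided constraint
forces bounded variation, is related to Goodman's intrinsic time for Markov
chains \cite{g}.

\begin{lemma}\label{onesided}
In the setting of (B), suppose that $\Phi_{s,t}(K)\subset K$ for all
$0\le s\le t\le T$. Let $D=(t_0<\dots<t_l)$ range over the finite sequences in
$[0,T]$, and let $|D|$ be the largest step of $D$. Then:\\
i) if a linear form $\lambda$ on $\g$ vanishes on $\h$, then
$\sup_D\sum_i|\lambda(\Lambda_{t_i,t_{i+1}})|<\infty$;\\
ii) for all $\vf\in C^2$ and $x\in\Argmax_K\vf$,
\[
\limsup_{|D|\to0}\ \sum_i\big\langle(t_{i+1}-t_i)b(x)
+\sigma_{\Lambda_{t_i,t_{i+1}}}(x),D\vf(x)\big\rangle\le0 .
\]
\end{lemma}

\dem
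We write $\omega=\omega(s,t)$ and $\delta=\omega^{1/p}$, so that
$\Lambda^{(k)}_{s,t}=O(\delta^k)$, $\delta=O(\omega^\ep)$ and
$\delta^{N+1}=O(\omega^{1+\ep})$. Using a basis adapted both to $\h\cap\g_N$ and
to the flag $(\g_k)$, choose a projection $\Pi$ of $\g_N$ onto $\h\cap\g_N$ with
$\Pi\g_k\subset\g_k$ for all $k$. Put
\[
\zeta_{s,t}=\Pi\Lambda_{s,t},\qquad r_{s,t}=\Lambda_{s,t}-\zeta_{s,t}.
\]

We first show that, for $s\le u\le t$,
\begin{equation}\label{add}
|r_{s,t}-r_{s,u}-r_{u,t}|\le C\omega^\ep(|r_{s,u}|+|r_{u,t}|+\omega).
\end{equation}
The Campbell--Hausdorff formula reads
$\Lambda_{s,t}=\Lambda_{s,u}+\Lambda_{u,t}+Q(\Lambda_{s,u},\Lambda_{u,t})$, where
$Q$ is a combination of truncated brackets of length at least two. Replacing
the arguments of $Q$ by $\zeta_{s,u}$ and $\zeta_{u,t}$ costs
$O(\delta(|r_{s,u}|+|r_{u,t}|))$. Now expand $Q(\zeta_{s,u},\zeta_{u,t})$ into
brackets of the elements $\Pi\Lambda^{(k)}$, which lie in $\h\cap\g_k$ and are
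$O(\delta^k)$. If the indices $k$ in such a bracket add up to at most $N$, no
truncation occurs and the bracket lies in $\h\cap\g_N$. Otherwise it is
$O(\delta^{N+1})$. Applying $\mathrm{Id}-\Pi$ gives (\ref{add}).

Next, let $x\in\Argmax_K\vf$, and put
$\lambda(\xi)=\langle\sigma_\xi(x),D\vf(x)\rangle$ and
$\beta=\langle b(x),D\vf(x)\rangle$. The fields $f=\sigma_{\zeta_{s,t}}$ and
$g=(t-s)b+\sigma_{r_{s,t}}$ have $C^1$ norms $O(\delta)$ and
$O(|r_{s,t}|+\omega)$ respectively, and $|r_{s,t}|+\omega=O(\delta)$. For
$0\le\theta\le1$,
\[
\frac{d}{d\theta}\,e^{-\theta f}e^{\theta(f+g)}(x)
=(De^{-\theta f}\,g)\big(e^{\theta(f+g)}(x)\big)
=g(x)+O\big(\delta(|r_{s,t}|+\omega)\big).
\]
With (B), this yields
$e^{-f}(\Phi_{s,t}(x))=x+g(x)+O(\omega^\ep(|r_{s,t}|+\omega))$. Since $f$ is
tangent, this point belongs to $K$, where $\vf\le\vf(x)$. By Taylor's formula,
\begin{equation}\label{side}
\beta(t-s)+\lambda(r_{s,t})\le C\omega^\ep(|r_{s,t}|+\omega).
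\end{equation}

The common kernel in $\g_N$ of the forms $\lambda$ just considered is
$\h\cap\g_N$. Hence there are finitely many of them, say $\lambda_j$, such that
$|r|=\sum_j|\lambda_j(r)|$ is a norm on $\ker\Pi$. We use this norm, and put
$\mu=-\sum_j\lambda_j$. From $|a|=-a+2a^+$ and (\ref{side}) we obtain
$|r_{s,t}|\le\mu(r_{s,t})+C\omega^\ep|r_{s,t}|+C\omega$. So there are
$\omega_0>0$ and $C_1$ such that
\[
F(s,t):=2\mu(r_{s,t})+C_1\omega\ \ge\ |r_{s,t}|+\omega
\qquad\text{when }\omega\le\omega_0 .
\]
Since $\omega$ is additive, (\ref{add}) gives
$F(s,t)\ge(1-C\omega^\ep)(F(s,u)+F(u,t))$. After decreasing $\omega_0$, we get a
constant $c$ with
\begin{equation}\label{sup}
F(s,u)+F(u,t)\le e^{c\omega^\ep}F(s,t)\qquad\text{when }\omega\le\omega_0 .
\end{equation}
Let $A=2c/(1-2^{-\ep})$. We claim that
$\sum_iF(t_i,t_{i+1})\le e^{A\omega^\ep}F(s,t)$ for every subdivision of such an
interval $[s,t]$. Argue by induction on the number of intervals. One of them, say
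$[u,u']$, satisfies $\omega(s,u)\le\omega/2$ and $\omega(u',t)\le\omega/2$. By
the induction hypothesis and two applications of (\ref{sup}), the sum is at most
\[
e^{A2^{-\ep}\omega^\ep}\big(F(s,u)+F(u,u')+F(u',t)\big)
\le e^{(A2^{-\ep}+2c)\omega^\ep}F(s,t),
\]
which is the claim.

Finally, cut $[0,T]$ into finitely many pieces with $\omega\le\omega_0$. The
intervals of $D$ lying in a given piece are covered by the claim, and the number
of the remaining intervals is bounded. Thus
$\sup_D\sum_i|r_{t_i,t_{i+1}}|<\infty$. As $\lambda(\Lambda)=\lambda(r)$ for any
$\lambda$ vanishing on $\h$, this proves i). Adding up (\ref{side}) over $D$ then
proves ii).
\cq

The second lemma produces the counterexamples. A {\em broken line of level $j$}
in a nilpotent group is a path $\gamma$ issued from the identity such that, on
each dyadic interval of length $2^{-j}$, we have $\gamma_{s,t}=\exp((t-s)Z)$ for
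some element $Z$ of the Lie algebra. We call $Z$ the {\em velocity} on this
interval. The lifts of the dyadic polygons are the broken lines with velocities
in $\R^d$.

\begin{lemma}\label{flex}
Let $(e_i)$ be a basis of $\R^d$, and let $\xi_i=e_i+\eta_i$, with
$\eta_i\in\g'(\R^d)$, have degree $\kappa_i$. Let $q\ge2$ be an integer such that
\begin{equation}\label{q}
q\ge2\kappa_i-1\ \text{ for all }i,\qquad
q\ge\kappa_i+\kappa_j\ \text{ for }i\ne j .
\end{equation}
Then there are a continuous path $W$ in $\R^d$, with arbitrarily prescribed
values at the integers, and a path $\bW$ in $G^q$ such that, for every
$\alpha<1/q$ and in the distance $d_\alpha$ on bounded intervals:\\
i) the lifts of the dyadic interpolations of $W$ converge to $\bW$;\\
ii) $\bW$ is a limit of broken lines whose velocities are linear combinations of
the $\xi_i$ and the $[\xi_i,\xi_j]$.
\end{lemma}

\dem
It suffices to work on $[0,1]$ and to concatenate. We write $G=G^q$ and use
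broken lines in $G$ and in $G\times G$. For $Z=(Z_1,Z_2)\in\g_q\times\g_q$, let
$\deg Z$ be the larger of the two degrees, with $\deg0=1$, and let
$\pi Z=Z_1^{(1)}$. The {\em trace} of a broken line in $G\times G$ is the polygon
in $\R^d$ with velocities $\pi Z$.

\smallskip\noindent
{\em Step 1: a criterion for convergence.} Let $\gamma$ be a broken line of
level $j$, and let $h=2^{-m}$ with $m\ge j$. On each dyadic cell of length $h$,
where the velocity is $Z$, replace $\gamma$ by eight pieces of constant velocity
and of duration $h/8$, with increments $\exp A_1,\dots,\exp A_8$ depending only
on $Z$ and $h$. Suppose that, as $h\to0$,
\begin{equation}\label{crit}
A_l^{(k)}=O(h^{k/q})\quad(1\le k\le q),\qquad
\exp A_1\cdots\exp A_8=\exp(hZ+o(h)).
\end{equation}
Then the new broken line $\gamma^h$ tends to $\gamma$ in $d_\alpha$ for every
$\alpha<1/q$.

Indeed, over a fraction $\theta$ of a piece the increment is $\exp(\theta A_l)$.
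Its norm is $O((\theta h)^{1/q})$, because $\theta\le\theta^{k/q}$. Over $\nu$
consecutive cells with the same $Z$ the increment is $\exp(\nu h(Z+o(1)))$, of
norm $O((\nu h)^{1/q})$. Every increment of $\gamma^h$ is a product of such
increments, in a number bounded independently of $h$. Hence the $\gamma^h$ are
uniformly $1/q$-H\"older. The same formulas show that they converge uniformly to
$\gamma$, and we conclude by interpolation \cite[Chapter 8]{fv}.

\smallskip\noindent
{\em Step 2: substitutions.} Let $\gamma$ be a broken line of level $j$ in
$G\times G$, with trace $z$. Suppose that each of its velocities is written as
\begin{equation}\label{dec}
Z=[U,V]+Z'+Z'',\qquad\deg U+\deg V\le q .
\end{equation}
With $a=\deg U$, take for $A_1,\dots,A_8$ the elements
\[
h^{a/q}U,\quad h^{1-a/q}V,\quad-h^{a/q}U,\quad-h^{1-a/q}V,\quad
\tfrac h2Z',\quad\tfrac h2Z',\quad\tfrac h2Z'',\quad\tfrac h2Z''.
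\]
The first condition in (\ref{crit}) follows from the bound on the degrees. The
second one holds because the first four exponentials multiply to
$\exp(h[U,V]+O(h^{1+1/q}))$. Thus $\gamma^h\to\gamma$, and the velocities of
$\gamma^h$ are multiples of the $U,V,Z',Z''$.

We also need to follow the trace $z^h$ of $\gamma^h$, a polygon of level $m+3$.
It agrees with $z$ at the multiples of $h$, so its interpolations of levels
$j,\dots,m$ are equal to $z$. Put $u=\pi A_1$ and $v=\pi A_2$, which are
$O(h^{1/q})$. On a cell, the interpolations of levels $m+1$, $m+2$ and $m+3$ have
the successive increments
\begin{gather*}
(0,\ h\pi Z),\qquad(u+v,\ -u-v,\ h\pi Z',\ h\pi Z''),\\
(u,\ v,\ -u,\ -v,\ \tfrac h2\pi Z',\ \tfrac h2\pi Z',\
\tfrac h2\pi Z'',\ \tfrac h2\pi Z'').
\end{gather*}
Apply Step 1 in $G$, after cutting the segments so as to have eight pieces. It
shows that the lifts of the first two interpolations tend to the lift of $z$. So
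does the lift of the third, which is $z^h$, provided that $\pi V=0$ in all the
decompositions (\ref{dec}).

\smallskip\noindent
{\em Step 3: the velocities.} For $v=\sum v_ie_i$ put $\xi_v=\sum v_i\xi_i$ and
$\eta_v=\xi_v-v$. Call {\em elementary} the velocities of the form
\[
(v,\ \xi_v+\zeta),\qquad v\in\R^d,\quad
\zeta\in\operatorname{span}\{[\xi_i,\xi_j]\}.
\]
By (\ref{q}) they have degree at most $q$. In particular $Y_i=(e_i,\xi_i)$ is
elementary, of degree $\kappa_i$. Let $\VR_0$ consist of the elementary
velocities and of the multiples of the $([e_i,e_j],0)$. Let $\VR_{\nu+1}$ be the
set of the elements (\ref{dec}) with $U,V,Z',Z''\in\VR_\nu$ and $\pi V=0$. These
sets increase and are stable under multiplication by scalars. Their union $\VR$
is a vector space, and it contains $[U,V]$ whenever $U,V\in\VR$, $\pi V=0$ and
$\deg U+\deg V\le q$.

We have $([e_i,y],0)=[Y_i,(y,0)]$. By induction on the length and the first
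condition in (\ref{q}), it follows that $(y,0)\in\VR$ for every $y\in\g'(\R^d)$
of degree at most $\max_i\kappa_i$. In particular $(\eta_i,0)\in\VR$. For
$i\neq j$, the second condition in (\ref{q}) then shows that $\VR$ contains
\[
([\xi_i,\xi_j],0)=([e_i,e_j],0)+[Y_i,(\eta_j,0)]-[Y_j,(\eta_i,0)]
+[(\eta_i,0),(\eta_j,0)].
\]
Consequently, for every elementary velocity $(v,\xi_v+\zeta)$,
\begin{equation}\label{diag}
(\xi_v+\zeta,\ \xi_v+\zeta)=(v,\ \xi_v+\zeta)+(\eta_v+\zeta,\ 0)\in\VR .
\end{equation}

\smallskip\noindent
{\em Step 4: one stage of the iteration.} Let $(\bS,\bI)$ be a broken line of
level $j$ with elementary velocities and trace $z$. Then $\bS$ is the lift of
$z$, and $\bI$ is a broken line of the kind required in ii). Given $\alpha<1/q$
and $\rho>0$, we construct another such line $(\bS',\bI')$, of level $j'>j$ and
trace $z'$, with the following properties:
\begin{itemize}
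\item $z'=z$ at the multiples of $2^{-j}$;
\item $d_\alpha(\bS',\bI)\le\rho$ and $d_\alpha(\bI',\bI)\le\rho$;
\item the lifts of the interpolations of $z'$ of levels $j,\dots,j'-1$ are within
distance $\rho$ of $\bS$ for $d_\alpha$.
\end{itemize}
We start from the diagonal line $(\bI,\bI)$. Its trace is $z$, and by
(\ref{diag}) its finitely many velocities lie in some $\VR_\nu$. After $\nu$
substitutions, all with $\pi V=0$, the velocities lie in $\VR_0$. We then make a
last substitution. For an elementary $Z$ we take $Z'=Z$ and $U=V=Z''=0$. For the
other velocities we use
\[
c\,([e_i,e_k],0)=[cY_i,Y_k]+(0,-c[\xi_i,\xi_k]),\qquad i\ne k,
\]
which is of the form (\ref{dec}) by (\ref{q}). The resulting line $(\bS',\bI')$
has elementary velocities.

Choose the $\nu+1$ values of $h$ one after the other, so small that each
convergence established in Step 2 holds within $\rho/(\nu+1)$. This gives the
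second property. A substitution does not move the vertices of the preceding
trace, which gives the first one. For the same reason, each interpolation of $z'$
of level between $j$ and $j'-1$ is one of the polygons examined in Step 2 at one
of the substitutions. The only such polygon to which the convergence in Step 2
does not apply is $z'$ itself. The third property follows by the triangle
inequality.

\smallskip\noindent
{\em Step 5: passage to the limit.} Let $(\bS_0,\bI_0)$ have the constant
velocity $(v,\xi_v)$, where $v$ is the prescribed increment of $W$ on $[0,1]$.
Obtain $(\bS_{l+1},\bI_{l+1})$ from $(\bS_l,\bI_l)$ by Step 4, with
$\rho=2^{-l}$ and exponents $\alpha_l\uparrow1/q$. On $[0,1]$ the distance
$d_\alpha$ increases with $\alpha$. So for each $\alpha<1/q$ the sequence
$(\bI_l)$ is Cauchy, and $(\bS_l)$ has the same limit $\bW$. This proves ii).

Let $W$ be the limit of the traces, shifted to its prescribed initial value. If
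$j_l$ is the level of $(\bS_l,\bI_l)$, the interpolation of $W$ of level $j_l$ has
the lift $\bS_l$. For large $l$, the lifts of those of levels
$j_l,\dots,j_{l+1}-1$ are within $2^{-l}$ of $\bS_l$ for $d_\alpha$. This proves
i).
\cq

\noindent{\bf Proof of Theorem \ref{main}.} We follow the cycle
\[
\text{b)}\ \Longrightarrow\ \text{c)}\ \Longrightarrow\ \text{d)}\
\Longrightarrow\ \text{a)}\ \Longrightarrow\ \text{b)}.
\]
Only the last implication uses the hypothesis on $p$ or on $(\sigma,K)$.

\begin{itemize}
\item b)$\Rightarrow$c): Each field $b+\sigma v$, $v\in\SR$, is inward. Hence $K$
is preserved by step controls with values in $\SR$. Any control is a limit of
these in $L^1_{loc}$, and the solutions converge by Gronwall's lemma.

\item c)$\Rightarrow$d): Almost surely, the derivatives of all the $W^m$ take
their values in $\SR$.

\item d)$\Rightarrow$a): This follows from (A), since $K$ is closed.

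\item a)$\Rightarrow$b): By continuity and separability, almost surely
$\Phi_{s,t}(K)\subset K$ for all $s\le t$. Fix a trajectory for which this holds
and $\bW^m\to\bW$, and fix $T$. For $x\in\Argmax_K\vf$ put
$\lambda(\xi)=\langle\sigma_\xi(x),D\vf(x)\rangle$. Given $s<t\le T$, let
$t_0<\dots<t_l$ be the points of $D_m$ in $[s,t]$. We shall show that
\begin{equation}\label{goal}
\lim_{m\to\infty}\sum_i\lambda(\Lambda_{t_i,t_{i+1}})=\lambda(W_t-W_s).
\end{equation}
By Lemma \ref{onesided} ii), the closed convex set
$\{v:\langle b(x)+\sigma(x)v,D\vf(x)\rangle\le0\}$ then contains all the slopes
of almost every trajectory. So it contains $\SR$, which is b).

\smallskip
{\em The case $p\le3$.} The components of degree one add up to
$W_{t_l}-W_{t_0}$, which tends to $W_t-W_s$. If $N\ge2$, the Campbell--Hausdorff
formula gives
\[
\sum_i\Lambda^{(2)}_{t_i,t_{i+1}}=\Lambda^{(2)}_{t_0,t_l}
-\frac12\sum_{i<j}[W_{t_{i+1}}-W_{t_i},W_{t_{j+1}}-W_{t_j}].
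\]
The term subtracted here is $(\log\bW^m_{t_0,t_l})^{(2)}$, so the left side tends
to $0$. There is a component of degree three only if $p=3$. In that case
$|\Lambda^{(3)}_{t_i,t_{i+1}}|\le C\|\bW_{t_i,t_{i+1}}\|^3$, and for each fixed
$k$,
\[
\Big(\sum_i\|\bW_{t_i,t_{i+1}}\|^3\Big)^{1/3}
\le d_{3\text{-var}}(\bW,\bW^k)+\Big(\sum_i\|\bW^k_{t_i,t_{i+1}}\|^3\Big)^{1/3}.
\]
The last term tends to $0$ as $m\to\infty$, because $W^k$ is Lipschitz on
$[0,T]$. Letting $k\to\infty$, we obtain (\ref{goal}).

\smallskip
{\em The rigid case.} Let $E\subset\R^d$ be the common kernel of the linear forms
$\ell$ for which $\ell(W)$ has bounded variation on $[0,T]$. These forms make up
a vector space, so they are exactly the forms vanishing on $E$. Complete a basis
of $E$ to a basis of $\R^d$, and call {\em regular} the indices of the added
vectors. The corresponding coordinates of $W$ have bounded variation. We add
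their variations to the function $\tau$ of (B).

Let $j$ be regular, and let $I,J$ be words, not both empty, such that $IjJ$ has
length at most $N$. The iterated integrals of the polygons satisfy
\[
\bW^{m,IjJ}_{u,u'}=\int_u^{u'}\bW^{m,I}_{u,\theta}\,\bW^{m,J}_{\theta,u'}\,
dW^{m,j}_\theta .
\]
The variation of $W^{m,j}$ on $[u,u']$ is at most that of $W^j$ plus $o(1)$. In
the limit we get $\bW^{IjJ}_{u,u'}=O(\omega(u,u')^{1+1/p})$. By the logarithmic
series, the same bound holds for the coefficient in $\Lambda_{u,u'}$ of any word
of length at least two with a regular letter. Deleting the words with a regular
letter is the morphism of $\g$ induced by the projection onto $E$. Therefore
\begin{equation}\label{split}
\Lambda_{u,u'}=W_{u'}-W_u+y_{u,u'}+O(\omega(u,u')^{1+1/p}),
\qquad y_{u,u'}\in\g'(E).
\end{equation}
Let $\ell$ be any linear form on $\g$ which vanishes on $\h+\g'(E)$. By
(\ref{split}) and Lemma \ref{onesided} i), $\ell(W)$ has bounded variation, so
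$\ell$ vanishes on $E$. Hence $E\subset\h+\g'(E)$, and rigidity gives
$E\subset\h$. As $\h$ is a subalgebra, it contains $\g'(E)$. Thus
$\lambda(y_{u,u'})=0$, and (\ref{goal}) follows from (\ref{split}).
\end{itemize}
\cq

\noindent{\bf Proof of Theorem \ref{sharp}.}
i) Let $E\subset\h+\g'(E)$ with $E\not\subset\h$, and let $(e_i)$ be a basis of
$E$. There are $\eta_i\in\g'(E)$ such that $\xi_i=e_i+\eta_i\in\h$. Apply Lemma
\ref{flex} with $E$ in place of $\R^d$, with any $q$ satisfying (\ref{q}), and
with increments $W_{l+1}-W_l$ which are dense in $E$. We get a dyadic noise of
every order $p>q$, with $\SR=E$. Since $E\not\subset\h$, the fields $b+\sigma v$,
$v\in E$, cannot all be inward. So $K$ is not invariant for (\ref{de}).

Now take $q<p<q+1$. On an interval where a broken line has velocity $\zeta$, its
logarithmic increments are $(t-s)\zeta$, and we may take $\omega(s,t)=C(t-s)$. By
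(B), its flow there is the flow of the field $b+\sigma_\zeta$. For the broken
lines of Lemma \ref{flex} ii) we have $\zeta\in\h$, so this field is inward and
the flow preserves $K$. By (A), so does the flow of $\bW$.

ii) Here $\h=\{\xi:\sigma_\xi(0)=0\}$ and $\sigma_{[e_1,e_2]}(x)=-\cos x$. Thus
$e_2\notin\h$, while $\h$ contains
\[
\xi_1=e_1\qquad\text{and}\qquad\xi_2=e_2+[e_1,e_2].
\]
The degrees are $1$ and $2$, so the proof of i) applies with $E=\R^2$ and $q=3$.
\cq

\noindent{\bf Proof of Corollary \ref{cor}.}
For $p>2k$, use the proof of Theorem \ref{sharp} i) with $E=\R^d$,
$\xi_i\in\h\cap\g_k$ and $q=2k$.

Let now $p<2k$. Since c) always implies a), assume a). Let $\ell$ be a linear
form on $\R^d$. The form $\xi\mapsto\ell(\xi^{(1)})$ on $\g_{k-1}$ vanishes on
$\h\cap\g_{k-1}$, so it extends to a form $\lambda$ on $\g$ which vanishes on
$\h$. We have
\[
\ell(W_t-W_s)=\lambda(\Lambda_{s,t})+O(\omega(s,t)^{k/p}).
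\]
By Lemma \ref{onesided} i), $W$ has almost surely finite $\rho$-variation on
bounded intervals, where $\rho=\max(1,p/k)<2$. Its interpolations then converge
in $\rho'$-variation for $\rho<\rho'<2$ \cite[Chapter 5]{fv}. So $W$ is a noise
of order $\rho'$, with the same flow $\lim\Phi^m$, and Theorem \ref{main} gives
c).
\cq

\end{document}
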